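\documentclass{amsart}
\usepackage{amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Adaptive control in a single episode under fractional noise]{Adaptive Stochastic Control in a Single Episode under Fractional Noise: Phase Transition, Sharp Rates and the Exact Cost of Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary: 93E35; Secondary: 60G22, 93E20}

\begin{abstract}
We consider path-dependent controlled equations driven by fractional Brownian motion, whose drift contains a parameter that must be learned from the single trajectory being controlled. The problem has a phase transition at the Hurst index $H=\frac12$. For $H\le\frac12$, the regret does not vanish in general, however often the controller acts. For $H>\frac12$, every parameter determined by the response of the drift to the action can be learned at vanishing cost. The minimax regret is then $O(m^{-(2H-1)/(4-2H)})$ with $m$ decisions at stopping times, and $O(m^{-(2H-1)/3})$ on a uniform grid. No convexity is assumed, and both exponents are optimal. For an unknown gain matrix and a strongly convex path-dependent cost, we solve the Bayesian dual control problem on the grid to first order. Its regret is $(c+o(1))m^{1/2-H}$, where $c$ is the value of a singular control problem in which information is bought irreversibly at an explicit price.
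\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Non-Markovian control problems are solved in practice with finitely many decisions. Le\~ao, Ohashi and de Souza \cite{LOS} showed that a dynamic programming equation with $m$ steps yields near-optimal controls for a large class of such problems. Le\~ao, Ohashi, Scotti and Dias da Silva \cite{LOSS} recently added an unknown parameter $\theta$, and they recalibrate the equation by reweighting a fixed training sample. One of their three model classes, written here with a path-dependent drift, is
\begin{equation}\label{intro}
dX(t)=\varrho_\theta(t,X,u(t))\,dt+dB^H(t),
\end{equation}
where $B^H$ is a fractional Brownian motion with $H>\frac12$.

In \cite{LOSS}, the estimates of $\theta$ are supplied from outside, and the error bound compares value functionals at a fixed discretization level. The underlying control question remains. A controller observes one trajectory of (\ref{intro}) and may choose her action $m$ times. How much does she lose by not knowing $\theta$, and how should she act?

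This is the dual control problem of Feldbaum \cite{F}: actions serve both to steer and to learn. It is difficult even for an integrator with unknown gain \cite{AH,BKR}. Recent work for Brownian or independent noise mostly measures the regret over a number of episodes; see \cite{STZ,WLZM}, the bounds of \cite{BHX}, which are uniform in the decision frequency, and the minimax laws of \cite{Jia} for an unknown gain. With Brownian noise of known intensity and bounded coefficients, one episode carries a bounded amount of information, however large $m$ is.

For fractional noise, long-run adaptive control of a scalar linear system is studied in \cite{DPD}, and input design for drift estimation in \cite{BKP}. Two classical facts lie behind our approach. A signal outside the Cameron--Martin space of a Gaussian noise can be detected without error \cite{KP}, and a good identification input has its power where the noise spectrum is small \cite{GP}. We are not aware of an earlier regret bound for (\ref{intro}) that vanishes within one episode.

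Our first contribution is the rate at which the regret vanishes. Suppose that the coefficients are Lipschitz and that $\theta$ is determined by the way the drift responds to the action. For $H>\frac12$, Theorem \ref{upper} bounds the minimax regret by a constant times
\begin{equation}\label{rates}
m^{-\frac{2H-1}{4-2H}}\quad\text{(decisions at stopping times)},\qquad m^{-\frac{2H-1}{3}}\quad\text{(uniform grid)}.
\end{equation}
The benchmark is the continuous-time optimum for the true parameter. Theorem \ref{lower} gives one system for which no strategy improves either rate, and whose regret stays positive when $H\le\frac12$. In particular, evenly spread decisions lose a power of $m$ once the model has to be learned.

Our second contribution is an exact solution to first order. Let the unknown be a gain matrix with prior $\mu$, and let the cost be a smooth path functional plus the energy of the control, strongly convex in total. Theorem \ref{exact} shows that the optimal Bayes regret on the grid is $m^{1/2-H}(\int c\,d\mu+o(1))$, where
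$$
c(\theta)=\inf_{M}\E\Big[\frac{\tr M_1}{\Lambda_H}+\int_0^1\tr\big(G_tM_t^{-1}\big)dt\Big],\qquad
\Lambda_H=8\pi^{2H-3}\big(1-2^{2H-3}\big)\zeta(3-2H).
$$
Here $M$ is an increasing adapted matrix process, which represents the information acquired, and $G$ is the sensitivity of the optimal feedback to the parameter. The constant is approached by certainty equivalence, interrupted by short bursts at the highest frequency of the grid. For $H\le\frac12$, the regret is bounded away from zero in every problem of this class with $G\not\equiv0$.

The importance sampling weights govern both results. For $H>\frac12$, their relative entropy can be as large as $m^{2H-1}|\theta-\theta'|^2$. This makes learning cheap, but it also creates the main difficulty. A controller with a slightly wrong parameter reconstructs a noise whose law can be nearly singular to the true one, so a direct change of measure does not give a loss of the order of her error. We use the weights only for second differences in $\theta$, and we recover the first-order term from the Lipschitz continuity of the value (Proposition \ref{risk}).

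Throughout, the state is observed continuously and without error. The results concern the regret, and we make no claim about computing time.

Section \ref{prelim} fixes the setting. Section \ref{weights} constructs and estimates the weights. Section \ref{main} states the main results, which are proved in Sections \ref{pf1}, \ref{pf2} and \ref{pf3}. Two auxiliary lemmas are proved in Section \ref{pf4}.

\section{Preliminaries}\label{prelim}

The horizon is $[0,1]$ and $\mathbf C=C([0,1];\R^q)$. We denote by $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $[\cdot]_\gamma$ the supremum norm, the $L^2(0,1)$ norm and the $\gamma$-H\"older seminorm, and we set $x|_t=x(\cdot\wedge t)$. The symbol $\preceq$ is the order of symmetric matrices. Constants $C$, and those implicit in $\lesssim$, never depend on $m$, on the strategy or on the true parameter. The filtration $(\mathcal F_t)$ is generated by a $q$-dimensional Brownian motion $W$ and by independent initial randomness.

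\subsection{Fractional noise}
Let $0<H<1$ and $\beta=H-\frac12$. As in \cite{LOSS}, we use the Riemann--Liouville process, which we normalize as
$$
B^H(t)=\int_0^tK(t-s)\,dW(s),\qquad K(t)=\frac{t^\beta\mathbf 1_{\{t>0\}}}{\Gamma(1+\beta)}.
$$
For $\gamma<H$, the variable $[B^H]_\gamma$ has Gaussian tails. Let
$$
I^\alpha f(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}f(s)\,ds,\qquad I=I^1,\qquad D^\beta f=(I^{1-\beta}f)'.
$$
If $D^\beta f\in L^2$, then $If=\int_0^\cdot K(\cdot-s)D^\beta f(s)ds$. Hence adding the drift $f$ to $B^H$ amounts to adding the drift $D^\beta f$ to $W$ (cf.\ \cite{DU}).

For $\beta\le0$, the operator $D^\beta=I^{-\beta}$ is bounded on $L^2$. For $\beta>0$, we have $B^H=I^\beta W$. In that case $I^{1-\beta}$ maps bounded functions boundedly to $(1-\beta)$-H\"older functions vanishing at zero, and $I^\beta$ maps these to $\gamma$-H\"older functions for every $\gamma<1$ (see \cite[\S3]{SKM}).

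We also write $\mathsf K_tw=\int_0^tK(\cdot-s)dw(s)$, so that $\mathsf K_tW=\E[B^H|\mathcal F_t]$. For $\beta\geq0$, one has $\mathsf K_tw=I^\beta(w|_t)$.

\subsection{Adaptive strategies and regret}
Let $\mathbb A$ be a compact metric space and let $\Theta\subset\R^p$ be compact. The state and the cost are
\begin{equation}\label{sde}
X=I[\varrho_\theta(\cdot,X,u)]+B^H,\qquad J(\theta,u)=\E[\xi(X)].
\end{equation}
An initial point and a constant invertible noise coefficient can be removed by an affine change of coordinates. Let $V(\theta)$ be the infimum of $J(\theta,u)$ over all progressively measurable $\mathbb A$-valued controls.

A \textbf{strategy with $m$ decisions} is a control $u=\sum_{j<m}a_j\mathbf 1_{[\tau_j,\tau_{j+1})}$. Here $0=\tau_0\le\dots\le\tau_m=1$ are stopping times of the raw filtration of $X$ and of an independent random seed, and $a_j$ is known at time $\tau_j$. These rules do not depend on $\theta$. We denote this class by $\mathcal U_m$, and the subclass with $\tau_j=j/m$ by $\mathcal U^{\rm grid}_m$. Set
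$$
\Reg(\theta,u)=J(\theta,u)-V(\theta),\qquad \mathcal R_m=\inf_{u\in\mathcal U_m}\sup_{\theta\in\Theta}\Reg(\theta,u),
$$
and define $\mathcal R_m^{\rm grid}$ in the same way. The controller does not see $W$, but she can compute
\begin{equation}\label{obs}
Y:=D^\beta X=W+I^{1-\beta}[\varrho_\theta(\cdot,X,u)].
\end{equation}

\medskip
\noindent\textbf{Assumption A1:} The payoff $\xi$ is Lipschitz on $\mathbf C$. The drift $\varrho_\theta(t,x,a)$ is non-anticipative, continuous in $a$ and of class $C^2$ in $\theta\in\R^p$. The drift and its first two $\theta$-derivatives are bounded and Lipschitz for the distance $|t-t'|+\|x|_t-x'|_{t'}\|_\infty$, uniformly in $(\theta,a)$.

\medskip
\noindent\textbf{Assumption A2:} There are actions $a_0,\dots,a_k$ and $c_0>0$ such that the map
$$F(\theta)=\big(\varrho_\theta(0,0,a_i)-\varrho_\theta(0,0,a_0)\big)_{1\le i\le k}$$
satisfies $|F(\theta)-F(\theta')|\ge c_0|\theta-\theta'|$ on $\Theta$.

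\medskip
Under A1, for every strategy and every noise path, (\ref{sde}) has exactly one solution. It is constructed from one decision to the next.

\begin{remark}
Assumption A2 holds if $\varrho_\theta=b_\theta(t,x)+\theta a$ on $\Theta$, where $\theta$ is an unknown gain matrix and $\mathbb A$ has interior points. Bounded Lipschitz running costs are covered by adding a coordinate, since the noise in that coordinate does not change the expected cost.
\end{remark}

\section{Importance sampling weights and information inequalities}\label{weights}

In this section $H>\frac12$. We fix $\gamma=\max\{\frac12,2\beta\}$, so that $\beta<\gamma<H$.

\subsection{The information carried by a step control}
Extend $f\in L^2(0,1)$ by zero and let $\omega_f(s)=\int_\R|f(t+s)-f(t)|^2dt$. Plancherel's theorem gives
\begin{equation}\label{planch}
\|D^\beta f\|_2^2\le\int_0^\infty|D^\beta f|^2dt=\frac1{2\pi}\int_\R|\lambda|^{2\beta}|\hat f(\lambda)|^2d\lambda=C_\beta\int_0^\infty\frac{\omega_f(s)}{s^{1+2\beta}}\,ds,
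\end{equation}
whenever the last integral is finite. If $f$ vanishes after time $\tau$, then for $t>\tau$,
\begin{equation}\label{tail}
D^\beta f(t)=\frac{-\beta}{\Gamma(1-\beta)}\int_0^\tau\frac{f(s)\,ds}{(t-s)^{1+\beta}},\qquad\text{so that}\qquad|D^\beta f(t)|\lesssim\|f\|_\infty(t-\tau)^{-\beta}.
\end{equation}

\begin{lemma}\label{info}
Let $\Lambda_H=8\pi^{2H-3}(1-2^{2H-3})\zeta(3-2H)$, where $\zeta$ is Riemann's zeta function.
\begin{enumerate}
\item[(i)] If $f$ is a step function with $m$ pieces, then $\|D^\beta f\|_2^2\lesssim(m\|f\|_\infty^2)^{2\beta}(\|f\|_2^2)^{1-2\beta}$.
\item[(ii)] If $f$ is constant on the cells of the grid of mesh $h=1/m$, then $\|D^\beta f\|_2^2\le\Lambda_Hh^{-2\beta}\|f\|_2^2$.
\item[(iii)] For $d\ge1$ and $\epsilon>0$, there are an integer $L$ and a function $\chi:[0,L)\to\R^d$, constant on unit cells, such that
$$\int_0^L\chi\chi^\top dt=\Id,\qquad\int_0^LD^\beta\chi\,(D^\beta\chi)^\top dt\succeq(1-\epsilon)\Lambda_H\Id.$$
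\end{enumerate}
\end{lemma}
The proof is given in Section \ref{pf4}. The next bound does not depend on the number of switches before $\tau$.

\begin{lemma}\label{after}
Let $g(t,x,a)$ be non-anticipative, bounded by $\delta$ and $\delta$-Lipschitz in $(t,x)$. If the step function $u$ has at most $n$ pieces in $[\tau,1]$, then
$$\int_\tau^1\big|D^\beta[g(\cdot,x,u)]\big|^2dt\lesssim\delta^2\big(n^{2\beta}+[x]_\gamma\big).$$
\end{lemma}
\begin{proof}
By (\ref{tail}), the part of $g(\cdot,x,u)$ before $\tau$ contributes $O(\delta^2)$. Let $f$ be the part after $\tau$ and $A=1+[x]_\gamma$. According to whether or not $[t,t+s]$ contains an endpoint of a piece, we obtain
$$\omega_f(s)\lesssim\delta^2\big(\min\{ns,1\}+\min\{A^2s^{2\gamma},1\}\big).$$
Then (\ref{planch}) gives the bound $C\delta^2(n^{2\beta}+A^{2\beta/\gamma})$, and $2\beta\le\gamma$.
\end{proof}

\subsection{The weights after a given history}
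Assume A1. Fix $\tau\in[0,1)$ and a deterministic step control $u^0$ on $[0,\tau)$, and let $W'=W-W|_\tau$. Given a continuous path $w$ which starts at zero and is constant after $\tau$, replace $B^H$ by $I^\beta(w+W')$ in (\ref{sde}). Let $\mathcal V(\theta,w)$ be the optimal cost over controls equal to $u^0$ before $\tau$.

By Gronwall's lemma, the cost of each fixed control process is Lipschitz in $(\theta,w)$, with a uniform constant. So is $\mathcal V$. Moreover, changing a control on $[0,\tau)$ moves the state by $O(\tau)$. Conditioning on $\mathcal F_\tau$, we get
\begin{equation}\label{probecost}
\E\,\mathcal V(\theta,W|_\tau)\le V(\theta)+C\tau.
\end{equation}

A \textit{history} is a realization $y$ of $Y|_\tau$. It determines the state $x=I^\beta y$ on $[0,\tau]$. Under the parameter $\theta$, it also determines the past noise
$$w^\theta=\big(y-I^{1-\beta}[\varrho_\theta(\cdot,x,u^0)]\big)\big|_\tau.$$
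Let $J_y(\theta,u)$ be the cost of a strategy $u$ in the system with parameter $\theta$ and noise $I^\beta(w^\theta+W')$. It is the conditional expected cost given the history. Set $V_y(\theta)=\mathcal V(\theta,w^\theta)$. Since $\|w^\theta-w^{\theta'}\|_\infty\lesssim\min\{|\theta-\theta'|,1\}$, we have
\begin{equation}\label{lipV}
J_y(\theta,u)\ge V_y(\theta),\qquad|V_y(\theta)-V_y(\theta')|\lesssim|\theta-\theta'|,\qquad\theta,\theta'\in\R^p.
\end{equation}
Finally, let $N_y=1+\sup_\theta[I^\beta w^\theta]_\gamma$. By the mapping properties in Section \ref{prelim}, the observed history satisfies $N_y\le C+[\mathsf K_\tau W]_\gamma$. By Jensen's inequality, all its moments are bounded uniformly in $\tau$ and $u^0$.

\begin{lemma}\label{second}
Let $N_y<\infty$ and let the strategy $u$ have at most $n$ pieces in $[\tau,1]$. Given $y$, the law of the observations under $\theta'$ has the density
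\begin{equation}\label{weight}
\exp\Big(\int_\tau^1\psi\cdot dW-\frac12\int_\tau^1|\psi|^2dt\Big),\qquad\psi=D^\beta[(\varrho_{\theta'}-\varrho_\theta)(\cdot,X,u)],
\end{equation}
with respect to their law under $\theta$. Moreover, for all $\theta,\eta\in\R^p$,
\begin{equation}\label{seconddiff}
|J_y(\theta+\eta,u)+J_y(\theta-\eta,u)-2J_y(\theta,u)|\lesssim(n^{2\beta}+N_y)|\eta|^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $Z=1+[I^\beta W']_\gamma$. This variable has Gaussian tails and $[X]_\gamma\lesssim N_y+Z$. Lemma \ref{after} therefore gives Novikov's condition. The state under $\theta$ can be rewritten as
$$X=I[\varrho_{\theta'}(\cdot,X,u)]+I^\beta\big(w^{\theta'}+W'-I[\psi\mathbf 1_{(\tau,1]}]\big).$$
Girsanov's theorem and pathwise uniqueness yield (\ref{weight}).

Put $a=(n^{2\beta}+N_y)|\eta|^2$. In each of the three models, $\xi(X)-\xi(I^\beta w^\theta)$ is bounded in $L^2(\Pb)$. This settles the case $a>1$.

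Let $a\le1$. Denote by $L^\pm$ and $\psi^\pm$ the density processes and the integrands for $\theta'=\theta\pm\eta$. Lemma \ref{after}, applied to the first and second differences of $\varrho$, gives
$$\int_\tau^1|\psi^\pm|^2dt\lesssim aZ,\qquad\int_\tau^1|\psi^++\psi^-|^2dt\lesssim a^2Z.$$
Hence $\sup_tL^\pm_t$ has bounded moments of all orders. The Burkholder--Davis--Gundy inequality gives $\E\sup_t|L^\pm_t-1|^4\lesssim a^2$. It follows that
$$L_1^++L_1^--2=\int_\tau^1\big[(L^+-1)\psi^++(L^--1)\psi^-+\psi^++\psi^-\big]\cdot dW$$
is centered and has $L^2(\Pb)$ norm $O(a)$. Multiplying by $\xi(X)-\xi(I^\beta w^\theta)$ and taking expectations proves (\ref{seconddiff}).
\end{proof}

\begin{remark}\label{rough}
For $\tau=0$, formula (\ref{weight}) also holds when $H\le\frac12$. In that case $\|\psi\|_2\lesssim|\theta-\theta'|$ for every strategy.
\end{remark}

\section{Adaptive stochastic control in a single episode}\label{main}

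\subsection{Model risk of the deployed strategy}
The first result bounds the loss of a strategy designed for $\hat\theta$ and run under $\theta$. Its constant does not depend on any discretization.

\begin{proposition}\label{risk}
Assume A1 and $H>\frac12$, and let $0<\delta\le1$. For each $\hat\theta$ and each history $y$ with $N_y<\infty$, there is a strategy $u$, Borel in $(\hat\theta,y)$, with at most $C\delta^{-2}$ decisions in $[\tau,1]$, such that
$$J_y(\theta,u)-V_y(\theta)\lesssim N_y\Big(\delta+\frac{|\theta-\hat\theta|^2}{\delta}\Big)\qquad\text{for all }\theta.$$
If $m\ge\delta^{-3}$ and $m\tau$ is an integer, these decisions can be taken on the grid of mesh $1/m$.
\end{proposition}

\subsection{Sharp rates for the minimax regret}

\begin{theorem}\label{upper}
Assume A1-A2 and $H>\frac12$. Then
$$\mathcal R_m\lesssim m^{-\frac{2H-1}{4-2H}},\qquad\mathcal R_m^{\rm grid}\lesssim m^{-\frac{2H-1}{3}}.$$
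\end{theorem}

For the converse, take $\mathbb A=[-1,1]\times[0,1]$, $\Theta=[-\frac12,\frac12]$, $\xi(X)=X_2(1)$ and
\begin{equation}\label{example}
dX_1=u_1\,dt+dB^H_1,\qquad dX_2=\big(\theta\tanh X_1+(1+\theta)u_2\big)dt+dB_2^H.
\end{equation}
After a smooth cut-off in $\theta$ outside $\Theta$, this system satisfies A1-A2.

\begin{theorem}\label{lower}
For the system (\ref{example}), there is $c=c(H)>0$ such that, for all large $m$:
\begin{enumerate}
\item[(i)] if $H>\frac12$, then $\mathcal R_m\ge cm^{-\frac{2H-1}{4-2H}}$ and $\mathcal R_m^{\rm grid}\ge cm^{-\frac{2H-1}{3}}$;
\item[(ii)] if $H\le\frac12$, then $\mathcal R_m\ge c$.
\end{enumerate}
\end{theorem}

\begin{remark}
If all pieces of $f$ have length at least $h$, then $\omega_f(s)\le4\min\{s/h,1\}\|f\|_2^2$, so Lemma \ref{info}(ii) holds with another constant. Thus the grid lower bound also applies to random skeletons whose waiting times are at least $1/m$.
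\end{remark}

\begin{remark}
Assumption A2 cannot be dropped. If $(1+\theta)u_2$ is replaced by $u_2$ in (\ref{example}), the proof of Theorem \ref{lower}(ii) applies to every $H$.
\end{remark}

\subsection{The exact cost of learning a gain matrix}\label{exactsec}
Now let $0<H<1$, let the actions range over $\R^d$, and let $\Theta\subset\R^{q\times d}$ be compact and convex. We consider
$$X=\theta Iu+B^H,\qquad J(\theta,u)=\E\big[\xi(X)+\|u\|_2^2\big],$$
with $J=+\infty$ if $\E\|u\|_2^2=\infty$. The value and the regret are defined as before.

\medskip
\noindent\textbf{Assumption Q1:} The payoff $\xi$ is twice continuously Fr\'echet differentiable on $\mathbf C$, and $D^2\xi$ is bounded. There is $\lambda_0>0$ such that, for all $x\in\mathbf C$, $v\in L^2$ and $\theta\in\Theta$,
$$\|v\|_2^2+\tfrac12D^2\xi(x)[\theta Iv,\theta Iv]\ge\lambda_0\|v\|_2^2.$$

\noindent\textbf{Assumption Q2:} The prior $\mu$ has a continuous density, supported in the interior of $\Theta$.

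\medskip
The inequality in Q1 holds for every convex $\xi$. A known drift $b(t,X)$ can be absorbed by composing $\xi$ with the solution map. In particular, Q1 covers convex linear-quadratic problems with an unknown input matrix. The optimal Bayes regret is
$$\mathcal B_m=\inf_{u\in\mathcal U_m^{\rm grid}}\int\Reg(\theta,u)\,\mu(d\theta).$$

To describe the optimal feedback we use the forecast of the whole path as a state variable, as in \cite{VZ}. Regard $D\xi(x)$ as a vector measure and put $\xi'_t(x)=D\xi(x)((t,1])$. For $z\in\mathbf C$, minimize
$$\E\big[\xi(z+B^H-\mathsf K_tW+\theta Iv)+\|v\|_2^2\big]$$
over controls $v$ which vanish before $t$ and are adapted to $W-W|_t$. Let $v^{t,\theta,z}$ be the unique minimizer and let $X^{t,\theta,z}$ be the corresponding argument of $\xi$. Define
$$k_t(\theta,z)=-\tfrac12\theta^\top\E\big[\xi'_t(X^{t,\theta,z})\big].$$
The optimal control for a known parameter is $u^\theta=v^{0,\theta,0}$.

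\begin{lemma}\label{feedback}
Assume Q1. For each $t$, the maps $(\theta,z)\mapsto v^{t,\theta,z}\in L^2(dt\otimes\Pb)$ and $(\theta,z)\mapsto k_t(\theta,z)$ are bounded by $C(1+\|z\|_\infty)$ and G\^ateaux differentiable. Their derivatives in the direction $(\dot\theta,\dot z)$ are jointly continuous in the point and the direction, and bounded by $C((1+\|z\|_\infty)|\dot\theta|+\|\dot z\|_\infty)$.
\end{lemma}

The proof is given in Section \ref{pf4}. A controller who has played $u$ and believes in the parameter $\vartheta$ computes the forecast and the action
$$z_t(\vartheta)=\mathsf K_t\big(Y-\vartheta I^{1-\beta}u\big)+\vartheta(Iu)|_t,\qquad\kappa_t(\vartheta)=k_t(\vartheta,z_t(\vartheta)).$$
Both are functions of her observations. Recall that $Y=W+\theta I^{1-\beta}u$. Since $|\beta|<\frac12$, the Cauchy--Schwarz inequality gives $\|\mathsf K_tI^{1-\beta}u\|_\infty\lesssim\|u\|_{L^2(0,t)}$. By Lemma \ref{feedback}, $\nabla\kappa_t(\vartheta)$ is a continuous function of $(\vartheta,\theta,\mathsf K_tW,u)$, and
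\begin{equation}\label{kbound}
|\kappa_t(\vartheta)|+|\nabla\kappa_t(\vartheta)|\lesssim1+\|\mathsf K_tW\|_\infty+\|u\|_{L^2(0,t)},\qquad\vartheta\in\Theta.
\end{equation}
Define the random $d\times d$ matrix
$$
(G_t)_{jl}=\sum_{i=1}^q\frac{\partial\kappa_t}{\partial\vartheta_{ij}}\cdot\frac{\partial\kappa_t}{\partial\vartheta_{il}},\qquad\text{evaluated at }\vartheta=\theta,\ u=u^\theta,
$$
and the constant
\begin{equation}\label{limit}
c(\theta)=\inf_M\E\Big[\frac{\tr M_1}{\Lambda_H}+\int_0^1\tr(G_tM_t^{-1})\,dt\Big].
\end{equation}
The infimum runs over adapted positive definite processes which are nondecreasing for $\preceq$.

\begin{theorem}\label{exact}
Assume Q1-Q2.
\begin{enumerate}
\item[(i)] If $H>\frac12$, then $\displaystyle\lim_{m\to\infty}m^{H-\frac12}\,\mathcal B_m=\int c(\theta)\,\mu(d\theta)$.
\item[(ii)] If $H\le\frac12$, then $\inf_m\mathcal B_m>0$, unless $G=0$ almost everywhere for $\mu\otimes dt\otimes\Pb$.
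\end{enumerate}
\end{theorem}

\begin{remark}
Let $\bar G=\int_0^1G_tdt$. Using $M_t\preceq M_1$ for the lower bound and constant processes for the upper bound, we get
$$2\Lambda_H^{-1/2}\,\E\tr\bar G^{1/2}\le c(\theta)\le2\Lambda_H^{-1/2}\tr(\E\bar G)^{1/2}.$$
So $c(\theta)>0$ whenever $G\not\equiv0$. For instance, if $q=d=1$ and $\xi(x)=-2x(1)$, then $\kappa_t(\vartheta)=\vartheta$ and $\mathcal B_m\sim2\Lambda_H^{-1/2}m^{1/2-H}$.
\end{remark}

\begin{remark}
For $d=1$, (\ref{limit}) is an irreversible investment problem of the kind treated in \cite{BEK,RS}. A constant $M$ corresponds to exploring only at the start. This is strictly suboptimal if, for some $t$, the event $\{\E[\int_t^1G_sds|\mathcal F_t]>\E\bar G\}$ has positive probability, because a small jump of $M$ on that event lowers the cost. It happens already for $\xi(x)=x(1)^2$. There $G$ is the square of a nonzero Gaussian process, and the conditional expectation is unbounded for some $t$.
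\end{remark}

\section{Proofs of Proposition \ref{risk} and Theorem \ref{upper}}\label{pf1}

\subsection{Proof of Proposition \ref{risk}}

\noindent\textbf{Step 1. A near-optimal strategy with few switches.} We first work under $\hat\theta$ and write $\varrho=\varrho_{\hat\theta}$, $w=w^{\hat\theta}$. Take a $\delta$-optimal control $v$ for $\mathcal V(\hat\theta,w)$. The processes $W'$ and $I^\beta W'$ generate the same filtration, so we may take $v$ to be a Borel non-anticipative function of $I^\beta W'$. Costs are uniformly Lipschitz in $(\hat\theta,w)$, which ranges over a separable space. Hence $v$ can be chosen from a countable family in a Borel way.

Let $Z$ be the state produced by $v$. From her observations, the controller computes
$$I^\beta W'=X-I[\varrho(\cdot,X,u)]-I^\beta w,$$
and then $v$ and $Z$. She uses the same formulas whatever the true parameter is.

Split $[\tau,1]$ into $\lceil\delta^{-1/\gamma}\rceil$ blocks $[t_j,t_{j+1})$ of equal length $\ell\le\delta^{1/\gamma}$. On the first block, play any action. At each later time $t_j$, Carath\'eodory's theorem and measurable selection provide $q+1$ actions and durations such that
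$$\int_{t_j}^{t_{j+1}}\varrho(t_j,Z,u(s))\,ds=\int_{t_{j-1}}^{t_j}\varrho(t_j,Z,v(s))\,ds.$$
This is the usual chattering construction, delayed by one block. Replacing $t_j$ by $s$ in the integrands changes each side by $O(\ell^{1+\gamma}(1+[Z]_\gamma))$. Summing over the blocks, we obtain
\begin{equation}\label{chatter}
\sup_t\Big|\int_\tau^t\big(\varrho(s,Z,u(s))-\varrho(s,Z,v(s))\big)ds\Big|\lesssim(1+[Z]_\gamma)\delta.
\end{equation}
The strategy has $n\lesssim\delta^{-1/\gamma}\le\delta^{-2}$ pieces. In the grid case, postpone every decision to the next grid point. This modifies $u$ on a set of measure at most $n/m\lesssim\delta$, so (\ref{chatter}) remains true.

By Gronwall's lemma, $\|X-Z\|_\infty\lesssim(1+[Z]_\gamma)\delta$. Since $\E[Z]_\gamma\lesssim N_y$, we conclude that
$$J_y(\hat\theta,u)\le V_y(\hat\theta)+CN_y\delta.$$

\noindent\textbf{Step 2. Reflection of the parameter.} Let $\eta=\theta-\hat\theta$. Since $2\beta\le\gamma$, we have $n^{2\beta}\lesssim1/\delta$. By (\ref{seconddiff}), Step 1 and (\ref{lipV}),
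\begin{align*}
J_y(\theta,u)&\le2J_y(\hat\theta,u)-J_y(\hat\theta-\eta,u)+CN_y|\eta|^2/\delta\\
&\le2V_y(\hat\theta)-V_y(\hat\theta-\eta)+CN_y\big(\delta+|\eta|^2/\delta\big)\\
&\le V_y(\theta)+C|\eta|+CN_y\big(\delta+|\eta|^2/\delta\big).
\end{align*}
As $|\eta|\le\delta+|\eta|^2/\delta$, the proof is complete.\qed

\subsection{Proof of Theorem \ref{upper}}
The regret is bounded, so we may assume that $m$ is large. Put
$$\delta=m^{-\frac{2\beta}{3-2\beta}},\ \ \ell=\frac{2\delta}{m}\quad\text{for }\mathcal U_m,\qquad\quad\delta=m^{-\frac{2\beta}3},\ \ \ell=\frac1m\quad\text{for }\mathcal U_m^{\rm grid}.$$
These values of $\delta$ are the rates (\ref{rates}), and in both cases $\ell^{2\beta}\lesssim\delta^3$. Let $r=\lfloor\delta/(2k\ell)\rfloor$ and $\tau=2kr\ell$, so that $\delta/2\le\tau\le\delta$.

\medskip
\noindent\textbf{Step 1. Probing.} Cut $[0,\tau)$ into $k$ equal segments. On the $i$-th segment, let $u^0$ alternate $r$ times between $a_i$ and $a_0$, holding each action for a time $\ell$. On that segment, let $s_i=1$ where $a_i$ is played and $s_i=-1$ where $a_0$ is played. Set $s_i=0$ elsewhere. Then
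$$
\hat F_i:=\frac1{r\ell}\int s_i\,dX=F_i^X(\theta)+\frac1{r\ell}\int s_i\,dB^H,\qquad F_i^X(\vartheta):=\frac1{r\ell}\int s_i(t)\varrho_\vartheta(t,X,u^0(t))\,dt.
$$
The primitive $Is_i$ is bounded by $\ell$ and vanishes outside the segment. Splitting the frequencies at $1/\ell$, we see that each coordinate of the Gaussian vector $\int s_i\,dB^H$ has variance at most
$$\frac1{2\pi}\int_\R|\lambda|^{-2\beta}|\hat s_i(\lambda)|^2d\lambda\le\ell^{2\beta}\|s_i\|_2^2+\ell^{2\beta-2}\|Is_i\|_2^2\le4r\ell^{1+2\beta}.$$
Therefore $\E|\hat F-F^X(\theta)|^4\lesssim(\ell^{2\beta}/\tau)^2\lesssim\delta^4$.

Let $\hat\theta$ be a measurable minimizer of $|\hat F-F^X(\cdot)|$ over $\Theta$. By A1,
$$|\nabla(F^X-F)|\lesssim\tau+\|B^H|_\tau\|_\infty.$$
By scaling, the event $\{\|B^H|_\tau\|_\infty\le\sqrt\tau\}$ has probability $1-O(\delta^4)$. On this event, A2 holds for $F^X$ with the constant $c_0/2$, and so $|\hat\theta-\theta|\le4c_0^{-1}|\hat F-F^X(\theta)|$. Since $\Theta$ is bounded,
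$$\sup_{\theta\in\Theta}\E|\hat\theta-\theta|^4\lesssim\delta^4.$$

\noindent\textbf{Step 2. Control.} After $\tau$, use the strategy of Proposition \ref{risk} for $\hat\theta$ and the observed history $y$. In the first case, the total number of decisions is at most $m/2+C\delta^{-2}\le m$, because $4\beta<3-2\beta$. In the second case, $m\ge m^{2\beta}=\delta^{-3}$, so all decisions lie on the grid.

Condition on $\mathcal F_\tau$. The estimate $\hat\theta$ is a function of $y$, and $w^\theta=W|_\tau$. By (\ref{probecost}), Proposition \ref{risk} and the Cauchy--Schwarz inequality,
$$\Reg(\theta,u)\lesssim\tau+\E\Big[N_y\Big(\delta+\frac{|\hat\theta-\theta|^2}{\delta}\Big)\Big]\lesssim\delta,$$
uniformly on $\Theta$.\qed

\section{Proof of Theorem \ref{lower}}\label{pf2}

Let $0<\delta\le\frac12$. Fix a strategy and let $\Pb^\pm$ be the laws of the observations under $\theta=\pm\delta$. The optimal control is $(\mp1,0)$, and
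\begin{equation}\label{regex}
\Reg(\pm\delta,u)=(1\pm\delta)\,\E^\pm\int_0^1u_2\,dt+\delta\,\E^\pm\int_0^1\big|\tanh X_1(t)-\tanh(B_1^H(t)\mp t)\big|dt.
\end{equation}
Suppose that both regrets are at most $\epsilon\delta$. We derive a contradiction for a small fixed $\epsilon$.

The variable $\Xi=\int_0^1(Iu_1)(t)dt$ is observable. Choose $R$ such that $\Pb\{\|B_1^H\|_\infty>R\}\le\frac1{10}$. When $\|B_1^H\|_\infty\le R$, the last integral in (\ref{regex}) is at least $c_R(\frac12\pm\Xi)$, where $c_R=\cosh^{-2}(R+1)$. Hence
$$\Pb^\pm\{\pm\Xi\ge0\}\le\frac1{10}+\frac{2\epsilon}{c_R}.$$
For small $\epsilon$, the total variation distance between $\Pb^+$ and $\Pb^-$ is thus at least $\frac12$. By Pinsker's inequality and (\ref{weight}) (see also Remark \ref{rough}), their relative entropy satisfies
\begin{equation}\label{kl}
\frac12\le2\delta^2\,\E^+\|D^\beta(\tanh X_1+u_2)\|_2^2.
\end{equation}
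If $H\le\frac12$, the right-hand side is $O(\delta^2)$. This is impossible for a small fixed $\delta$, which proves (ii).

Let $H>\frac12$. Lemma \ref{after} with $n=1$ gives $\E^+\|D^\beta\tanh X_1\|_2^2\lesssim1$, and (\ref{regex}) gives $\E^+\|u_2\|_2^2\le\epsilon\delta$. By Lemma \ref{info} and Jensen's inequality, the right-hand side of (\ref{kl}) is at most
$$C\big(\delta^2+\epsilon^{1-2\beta}m^{2\beta}\delta^{3-2\beta}\big)\quad\text{on }\mathcal U_m,\qquad C\big(\delta^2+\epsilon m^{2\beta}\delta^3\big)\quad\text{on }\mathcal U_m^{\rm grid}.$$
Take for $\delta$ the corresponding rate in (\ref{rates}). For small $\epsilon$ and large $m$, these bounds contradict (\ref{kl}).\qed

\section{Proof of Theorem \ref{exact}}\label{pf3}

In this section, $\theta$ is $\mathcal F_0$-measurable with law $\mu$, and $\E$ includes the average over $\theta$. We write $\mathsf R(u)$ for the averaged regret, $\kappa_t=\kappa_t(\theta)$ and $h=1/m$. The function $\mathsf Af$ equals, on each cell of the grid, the mean of $f$ over the preceding cell, and it is zero on the first cell. The operator $\mathsf A$ is a contraction of $L^2$.

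\subsection{The regret as a tracking error}

\begin{lemma}\label{track}
Every square integrable control satisfies
\begin{equation}\label{identity}
\mathsf R(u)=\E\|u-\kappa\|_2^2\ge\lambda_0\,\E\|u-u^\theta\|_2^2.
\end{equation}
If $\bar\kappa_t=\E[\kappa_t|\mathcal G_t]$ for a filtration $\mathcal G_t\subset\mathcal F_t$, and $H>\frac12$, then
\begin{equation}\label{smooth}
h^{-1}\E\|\mathsf A\bar\kappa-\bar\kappa\|_2^2+\E\|D^\beta\mathsf A\bar\kappa\|_2^2\lesssim1+\mathsf R(u).
\end{equation}
\end{lemma}
\begin{proof}
The inequality in (\ref{identity}) is strong convexity. Let $u^t$ be the best control among those equal to $u$ on $[0,t]$, and let $X^t$ be its state. Conditioning on $\mathcal F_t$ shows that $u^t=v^{t,\theta,z_t(\theta)}$ after $t$. The first-order condition and the definition of $\kappa$ read
\begin{equation}\label{foc}
u^t(r)=-\tfrac12\theta^\top\E[\xi'_r(X^t)|\mathcal F_r]\ \ \text{for a.e.\ }r>t,\qquad\kappa_t=\E[p_t|\mathcal F_t],\quad p_t:=-\tfrac12\theta^\top\xi'_t(X^t).
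\end{equation}

Let $t'=t+s$ and $a^2=\E\int_t^{t'}|u-u^t|^2dr$. After $t'$, both $u^t$ and $u^{t'}$ are optimal continuations. Their forecasts at $t'$ differ by at most $C\int_t^{t'}|u-u^t|dr$. Lemma \ref{feedback} gives
\begin{equation}\label{react}
\E\int_{t'}^1|u^{t'}-u^t|^2dr+\E\|X^{t'}-X^t\|_\infty^2\lesssim sa^2.
\end{equation}
Expand the cost around $u^t$. The linear term vanishes by optimality, and $D^2\xi$ is bounded. Therefore
$$\mathsf R(u^{t'})-\mathsf R(u^t)=a^2(1+O(s)).$$
For $r\in(t,t')$, (\ref{foc}) and (\ref{react}), with $r$ in place of $t'$, give $\E|\kappa_r-u^t(r)|^2\lesssim sa^2$. Hence we also have $\E\int_t^{t'}|u-\kappa|^2dr=a^2(1+O(s))$. Summing over a partition and letting its mesh tend to zero proves (\ref{identity}).

Now take any partition $(t_j)$ of $[0,1]$. All the measures $|D\xi(X^{t_j})|$ are dominated by the single measure $|D\xi(X^0)|+\sum_j|D\xi(X^{t_{j+1}})-D\xi(X^{t_j})|$. It follows that
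$$\Upsilon:=\max_j|p_{t_j}|+\sum_j|p_{t_{j+1}}-p_{t_j}|\lesssim1+\|X^0\|_\infty+\sum_j\|X^{t_{j+1}}-X^{t_j}\|_\infty.$$
Refine the partition until $1+O(s)\ge\frac12$. By (\ref{react}), the last sum then has $L^2(\Pb)$ norm at most $C\sum_j\sqrt{s_j}\,a_j\lesssim\mathsf R(u)^{1/2}$. Thus $\E\Upsilon^2\lesssim1+\mathsf R(u)$.

Write $\E_j=\E[\,\cdot\,|\mathcal G_{t_j}]$ and $p_j=p_{t_j}$, so that $\bar\kappa_{t_j}=\E_jp_j$. We have
$$\E|\bar\kappa_{t_{j+1}}-\bar\kappa_{t_j}|^2\le2\E|p_{j+1}-p_j|^2+2\big(\E|\E_{j+1}p_j|^2-\E|\E_jp_j|^2\big)$$
and
$$\E|\E_{j+1}p_j|^2\le\E|\E_{j+1}p_{j+1}|^2+2\E\big[|p_{j+1}-p_j|\max_i\E_i\Upsilon\big].$$
Telescoping and Doob's inequality yield $\sum_j\E|\bar\kappa_{t_{j+1}}-\bar\kappa_{t_j}|^2\lesssim1+\mathsf R(u)$. The same bound holds for $\sup_t\E|\bar\kappa_t|^2$. Integrating over the translates of a grid of mesh $s$, we get
$$\E\,\omega_{\bar\kappa}(s)\lesssim(1+\mathsf R(u))\min\{s,1\}.$$

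Since $\|\mathsf Af-f\|_2^2\le h^{-1}\int_0^{2h}\omega_f(s)ds$, the first bound in (\ref{smooth}) follows. The last display then holds for $\mathsf A\bar\kappa$ when $s\ge h$, by the triangle inequality. It also holds when $s<h$, because $\omega_{\mathsf A\bar\kappa}$ is linear on $[0,h]$. We conclude by (\ref{planch}).
\end{proof}

\subsection{The posterior variance}
Take a sequence of grid strategies, a sequence of numbers $\delta\to0$ and a fixed $\epsilon>0$. We omit the index of the sequence. Let $\mathcal N$ be a standard Gaussian matrix, independent of everything else and included in $\mathcal F_0$. Let $\mathcal G_t$ be generated by $X|_t$, the seed and the additional observation $\theta+\delta\epsilon^{-1/2}\mathcal N$. Put
$$\psi=D^\beta u,\qquad S_t=\delta^2\int_0^t\psi\psi^\top dr,\qquad\bar\kappa_t=\E[\kappa_t|\mathcal G_t].$$
Since $u$ is $(\mathcal G_t)$-adapted, (\ref{identity}) splits as
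\begin{equation}\label{split}
\mathsf R(u)=\E\|u-\bar\kappa\|_2^2+\E\|\kappa-\bar\kappa\|_2^2.
\end{equation}

\begin{lemma}\label{post}
If $\mathsf R(u)\to0$ and $\E\tr S_1$ is bounded, then
$$\delta^{-2}\,\E\|\kappa-\bar\kappa\|_2^2\ge\E\int_0^1\tr\big(G_t(\epsilon\Id+S_t)^{-1}\big)dt-o(1).$$
\end{lemma}
\begin{proof}
Fix $t$ and let $\Sigma=(\epsilon\Id+S_t)^{-1}$. We have $dY=\theta\psi\,dt+dW$, and on each cell $\psi$ is known at the left endpoint. By the Cameron--Martin formula, the log-likelihood is quadratic in the parameter. The conditional law of $\theta$ given $\mathcal G_t$ is therefore proportional to the density of $\mu$ times a Gaussian law. This Gaussian law has independent rows of covariance $\delta^2\Sigma$, and its mean is
$$\hat\theta=\theta+\Big(\delta\sqrt\epsilon\,\mathcal N+\delta^2\int_0^tdW\,\psi^\top\Big)\Sigma.$$
As $\E\tr S_1$ is bounded, $\hat\theta\to\theta$ in probability. The density of $\mu$ is bounded, continuous and almost surely positive at $\theta$. So the total variation distance between the conditional law and the Gaussian law tends to zero in probability.

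By (\ref{identity}), $u\to u^\theta$. The continuity of $\nabla\kappa_t$ shows that $\delta^{-1}(\kappa_t(\hat\theta+\delta\eta)-\kappa_t(\hat\theta))$ converges in probability, locally uniformly in $\eta$, to the linear map defining $G_t$. When $\eta$ has independent centered rows of covariance $\Sigma$, the image of $\eta$ under this map has total variance $\tr(G_t\Sigma)$.

Variance is lower semicontinuous under weak convergence, and $\Sigma$ stays in a compact set. Arguing along almost surely convergent subsequences, we obtain
$$\Big(\tr(G_t\Sigma)-\delta^{-2}\E\big[|\kappa_t-\bar\kappa_t|^2\big|\mathcal G_t\big]\Big)^+\longrightarrow0\quad\text{in probability}.$$
This variable is at most $\epsilon^{-1}\tr G_t$, which is $dt\otimes\Pb$-integrable by (\ref{kbound}). Dominated convergence ends the proof.
\end{proof}

\subsection{The lower bounds}
We begin with (ii). Let $H\le\frac12$ and suppose that $\mathsf R(u)\to0$ along a sequence of grid strategies. Choose $\delta\to0$ with $\mathsf R(u)=o(\delta^2)$, and take $\epsilon=1$. Then $\E\tr S_1\lesssim\delta^2\E\|u\|_2^2\to0$. Now (\ref{split}) and Lemma \ref{post} give $\E\int_0^1\tr G_t\,dt=0$, which proves (ii).

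Let $H>\frac12$. For the lower bound in (i), it suffices to consider strategies in $\mathcal U_m^{\rm grid}$ with $\mathsf R(u)=O(h^\beta)$, along a sequence $m\to\infty$. Take $\delta^2=h^\beta$ and $e=u-\mathsf A\bar\kappa$. This is a step function whose value on each cell is known at the left endpoint. Let $\bar t$ be the right endpoint of the cell containing $t$. The process
$$\mathcal E_t=h^{-\beta}\int_0^{\bar t}ee^\top dr$$
is adapted and nondecreasing. By (\ref{smooth}),
\begin{equation}\label{energy}
\E\tr\mathcal E_1\le h^{-\beta}\E\|u-\bar\kappa\|_2^2+o(1).
\end{equation}

Apply Lemma \ref{info}(ii) to $(b\cdot e)\mathbf 1_{[0,\bar t)}$ for each $b\in\R^d$. Since $u=e+\mathsf A\bar\kappa$, we get
$$S_t\preceq(1+\epsilon)\Lambda_H\mathcal E_t+\rho\,\Id,\qquad\rho=(1+\epsilon^{-1})h^\beta\|D^\beta\mathsf A\bar\kappa\|_2^2.$$
By (\ref{smooth}), $\E\rho\to0$. In particular, Lemma \ref{post} applies. Put
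$$M_t=2\epsilon\Id+(1+\epsilon)\Lambda_H\mathcal E_t.$$
With probability tending to one, $\epsilon\Id+S_t\preceq M_t$ for all $t$. Combining (\ref{split}), (\ref{energy}) and Lemma \ref{post}, we obtain
$$h^{-\beta}\mathsf R(u)\ge\frac1{1+\epsilon}\E\Big[\frac{\tr M_1}{\Lambda_H}+\int_0^1\tr(G_tM_t^{-1})dt\Big]-\frac{2\epsilon d}{\Lambda_H}-o(1).$$
Given $\mathcal F_0$, the process $M$ is admissible in (\ref{limit}). So the expectation is at least $\int c\,d\mu$. Letting $\epsilon\downarrow0$ gives $\liminf_m m^\beta\mathcal B_m\ge\int c\,d\mu$.

\subsection{The upper bound}
Fix $\epsilon\in(0,\frac12)$. From Step 2 on, constants may depend on $\epsilon$ and on the process chosen in Step 1.

\medskip
\noindent\textbf{Step 1. A simple information process.} Call $M$ simple if
$$M_t=\sum_{i:\,s_i\le t}\Delta_i,\qquad0=s_0<s_1<\dots<s_n<1,$$
where $\Delta_0=\epsilon\Id$ and each other $\Delta_i$ is a bounded, continuous, positive semidefinite function of $W|_{s_i}$. Given an admissible process, add $\epsilon\Id$, freeze it on a fine grid, and approximate its increments in $L^1(\Pb)$. By dominated convergence, the infimum in (\ref{limit}) over simple processes is at most $c(\theta)+\epsilon d/\Lambda_H$.

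By Lemma \ref{feedback} and (\ref{kbound}), the map $\theta\mapsto G$ is continuous in $L^1(dt\otimes\Pb)$. Hence the cost of each simple process is continuous in $\theta$, and countably many of them realize the infimum on all of $\Theta$. Keep finitely many, and assign one to each cube of a fine partition of $\Theta$. We obtain increments $\Delta_i(\theta,W|_{s_i})$, continuous off the boundaries of the cubes, such that
\begin{equation}\label{nearM}
\E\Big[\frac{\tr M_1}{\Lambda_H}+\int_0^1\tr(G_tM_t^{-1})dt\Big]\le\int c\,d\mu+\epsilon+\frac{\epsilon d}{\Lambda_H}.
\end{equation}

\noindent\textbf{Step 2. The strategy.} Take $L$ and $\chi$ from Lemma \ref{info}(iii), and set
$$\mathsf L=\Lambda_H^{-1}\int_0^LD^\beta\chi(D^\beta\chi)^\top dt\succeq(1-\epsilon)\Id.$$
The $i$-th window is $\mathcal W_i=[\sigma_i,\sigma_i+Lh)$, where $\sigma_i$ is the first grid point not before $s_i$. Let $\hat\theta_t$ be the current estimate, defined below, and let $\hat\Delta_i$ be $\Delta_i$ evaluated at $\hat\theta_{\sigma_i}$ and $(Y-\hat\theta_{\sigma_i}I^{1-\beta}u)|_{s_i}$. Play
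$$u=e+\mathsf A[\kappa_\cdot(\hat\theta_\cdot)],\qquad e=\sum_ie_i,\qquad e_i(t)=\Lambda_H^{-1/2}h^{\frac{\beta-1}2}\hat\Delta_i^{1/2}\chi\Big(\frac{t-\sigma_i}h\Big)\mathbf 1_{\mathcal W_i}(t).$$
Put $\phi_i=D^\beta e_i$. During $\mathcal W_0$, $\hat\theta_t$ is a fixed point of $\Theta$. Afterwards, it is the projection on $\Theta$ of
$$\tilde\theta_t=\Big(\sum_i\int_{\mathcal W_i}dY\,\phi_i^\top\Big)\Big(\sum_i\int_{\mathcal W_i}\phi_i\phi_i^\top dr\Big)^{-1},$$
where the sums run over the windows completed by time $t$. For large $m$, this defines $u\in\mathcal U_m^{\rm grid}$. By (\ref{kbound}) and Gronwall's lemma,
\begin{equation}\label{ubound}
\|u\|_2+\|u-e\|_\infty\lesssim1+\|W\|_\infty.
\end{equation}

\noindent\textbf{Step 3. The estimation error.} By scaling,
$$\|e_i\|_2^2=\frac{h^\beta\tr\hat\Delta_i}{\Lambda_H},\quad\int_{\mathcal W_i}\phi_i\phi_i^\top dr=h^{-\beta}\hat\Delta_i^{1/2}\mathsf L\hat\Delta_i^{1/2},\quad\int_{\mathcal W_i}dW\phi_i^\top=h^{-\beta/2}\mathcal N_i\mathsf L^{1/2}\hat\Delta_i^{1/2}.$$
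The $\mathcal N_i$ are independent standard Gaussian matrices. They are Wiener integrals over shrinking intervals, so they are asymptotically independent of $(\theta,W)$.

On $\mathcal W_i$, the difference $\psi-\phi_i$ has two parts. The first is $D^\beta(u-e)$. It has $L^2(\mathcal W_i)$ norm at most $Ch^{1/2-\beta}\|u-e\|_\infty$, by (\ref{tail}) for the past and by Lemma \ref{info}(ii) for the $L$ cells of the window. The second part comes from the earlier bursts. They lie at a fixed distance and their $L^1$ norms vanish, so by (\ref{tail}) this part tends to zero uniformly. Since $dY=\theta\psi\,dt+dW$, we get
$$h^{-\beta/2}(\tilde\theta_t-\theta)=\Big(\sum_i\mathcal N_i\mathsf L^{1/2}\hat\Delta_i^{1/2}\Big)\Big(\sum_i\hat\Delta_i^{1/2}\mathsf L\hat\Delta_i^{1/2}\Big)^{-1}+o(1)(1+\|W\|_\infty).$$
The inverse is bounded because $\hat\Delta_0=\epsilon\Id$. So all moments of $h^{-\beta/2}(\hat\theta_t-\theta)$ are bounded, uniformly in $t\ge Lh$. In particular, $\hat\Delta_i\to\Delta_i$ in probability.

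Fix $t\notin\{s_0,\dots,s_n\}$. Jointly with $(\theta,W)$, the matrix $h^{-\beta/2}(\hat\theta_t-\theta)$ converges in law. Given $(\theta,W)$, the limit has independent centered Gaussian rows of covariance
$$\Sigma_t=\Big(\sum_{s_i\le t}\Delta_i^{1/2}\mathsf L\Delta_i^{1/2}\Big)^{-1}\preceq(1-\epsilon)^{-1}M_t^{-1}.$$

\noindent\textbf{Step 4. The regret.} Write $g_t=\kappa_t(\hat\theta_t)-\kappa_t$. Then
$$u-\kappa=e+\mathsf Ag+(\mathsf A\kappa-\kappa).$$
By (\ref{ubound}), the regret is bounded. So the last term has mean square norm $O(h)$, by (\ref{smooth}) with $\mathcal G_t=\mathcal F_t$. The windows have total length $O(h)$ and $\|g\|_\infty\lesssim1+\|W\|_\infty$. Hence $\E\int_0^1|e||\mathsf Ag|dt=O(h^{(1+\beta)/2})$. Also, $\E\|g\|_2^2=O(h^\beta)$ by (\ref{kbound}) and Step 3. Therefore (\ref{identity}) gives
$$\mathsf R(u)\le\E\|e\|_2^2+\E\|g\|_2^2+o(h^\beta),$$
and in particular $u\to u^\theta$.

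For $t\ge Lh$, the variables $h^{-\beta}|g_t|^2$ are bounded in $L^2(\Pb)$. The continuity of $\nabla\kappa_t$ and Step 3 then give $h^{-\beta}\E|g_t|^2\to\E\tr(G_t\Sigma_t)$ for almost every $t$. The interval $[0,Lh)$ contributes only $O(h)$ to $\E\|g\|_2^2$. By dominated convergence,
$$\limsup_{m\to\infty}h^{-\beta}\mathsf R(u)\le\frac1{1-\epsilon}\E\Big[\frac{\tr M_1}{\Lambda_H}+\int_0^1\tr(G_tM_t^{-1})dt\Big].$$
We use (\ref{nearM}) and let $\epsilon\downarrow0$. This completes the proof of Theorem \ref{exact}.\qed

\section{Proofs of Lemmas \ref{info} and \ref{feedback}}\label{pf4}

\subsection{Proof of Lemma \ref{info}}
In case (i), $\omega_f(s)\le4\min\{(m+1)s\|f\|_\infty^2,\|f\|_2^2\}$. The claim follows from (\ref{planch}).

For (ii), rescale to $h=1$. If $f=\sum_jf_j\mathbf 1_{[j,j+1)}$ and $\Phi(\lambda)=\sum_jf_je^{-ij\lambda}$, then
\begin{equation}\label{symbol}
\int_0^\infty|D^\beta f|^2dt=\frac1{2\pi}\int_0^{2\pi}|\Phi(\lambda)|^2\mathfrak s(\lambda)d\lambda,\qquad\mathfrak s(\lambda)=2(1-\cos\lambda)\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{2\beta-2}.
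\end{equation}
We use the identities
$$|x|^{2\beta-2}=C\int_0^\infty\frac{a^{2\beta-1}\,da}{x^2+a^2},\qquad\sum_{j\in\mathbb Z}\frac1{(\lambda+2\pi j)^2+a^2}=\frac{\sinh a}{2a(\cosh a-\cos\lambda)}.$$
They show that $\mathfrak s$ is a positive mixture of the functions $(1-\cos\lambda)/(\cosh a-\cos\lambda)$. Each of these is largest at $\lambda=\pi$. Thus
$$\max\mathfrak s=\mathfrak s(\pi)=8\sum_{j\ge0}\big((2j+1)\pi\big)^{2H-3}=\Lambda_H,$$
and Parseval's identity proves (ii).

For (iii), let $n$ be even and $L=dn$. Let the $i$-th coordinate of $\chi$ equal $(-1)^jn^{-1/2}$ on $[j,j+1)$ for $(i-1)n\le j<in$, and zero elsewhere. Then $\int\chi\chi^\top dt=\Id$.

Take a unit vector $b$ and $f=b\cdot\chi$. We have $\sum_j|f_{j+1}+f_j|^2=O(1/n)$. So the probability measure $|\Phi|^2d\lambda/2\pi$ concentrates at $\pi$, and the integral (\ref{symbol}) tends to $\Lambda_H$, uniformly in $b$. Both $f$ and $If$ are $O(n^{-1/2})$ and vanish after $L$. By (\ref{tail}) and an integration by parts,
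$$|D^\beta f(L+t)|\lesssim n^{-1/2}\min\{t^{-\beta},t^{-1-\beta}\}.$$
Hence the part of the integral beyond $L$ is $O(1/n)$. Taking $n$ large proves (iii).\qed

\subsection{Proof of Lemma \ref{feedback}}
Since $D^2\xi$ is bounded, Q1 holds on a neighborhood of $\Theta$ with a smaller $\lambda_0$. Let $\mathbb H$ be the Hilbert space of square integrable controls which vanish before $t$ and are adapted to $W-W|_t$. The gradient of the cost on $\mathbb H$ is
$$\Psi(v,\theta,z)(r)=2v(r)+\theta^\top\E\big[\xi'_r(z+B^H-\mathsf K_tW+\theta Iv)\big|\mathcal F_r\big],\qquad r>t.$$
By Q1, it is strongly monotone in $v$. Consequently, for every $v\in\mathbb H$,
\begin{equation}\label{mono}
2\lambda_0\|v-v^{t,\theta,z}\|_{\mathbb H}\le\|\Psi(v,\theta,z)\|_{\mathbb H}.
\end{equation}
Taking $v=0$ gives the growth bound. Taking for $v$ the minimizer at a nearby point gives the continuity of $(\theta,z)\mapsto v^{t,\theta,z}$.

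The maps $\xi'_r$ have continuous derivatives, bounded uniformly in $r$. By dominated convergence, $\Psi$ is G\^ateaux differentiable, and its directional derivative is jointly continuous in the point and the direction. The operator $D_v\Psi$ is symmetric and bounded below by $2\lambda_0$. Its inverse is therefore uniformly bounded and strongly continuous in the point. At $v=v^{t,\theta,z}$, set
$$\dot v=-(D_v\Psi)^{-1}D_{(\theta,z)}\Psi[\dot\theta,\dot z].$$
This vector is jointly continuous and satisfies the stated bound. Moreover,
$$\Psi(v+s\dot v,\theta+s\dot\theta,z+s\dot z)=o(s)\quad\text{in }\mathbb H.$$
By (\ref{mono}), $\dot v$ is the directional derivative of the minimizer. The statements for $k_t$ follow from its definition, the chain rule and dominated convergence.\qed

\end{document}
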